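# The Exact Convergence Domain of Two SAOR Formats for Linear Complementarity Problems with $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the parameters $(\omega,\gamma)$ for which the two SAOR formats of Han, Yuan and Jiang converge on a class of $H_+$-matrices. Let $J$ be the Jacobi matrix and let $0<\mu<1$. The formats converge for all linear complementarity problems whose matrix is an $H_+$-matrix with $\rho(|J|)\le\mu$, and for all initial vectors, if and only if $0<\omega<2$ and $\mu|2\gamma-\omega(2-\omega)|\le 1+(1-\omega)^2$. We also find the exact domain of the general projected AOR method on this class, and the worst asymptotic convergence factor at each point of the domain. The main tool is a convergence criterion for projected splitting methods that is strictly weaker than the classical H-splitting condition.

**Index Terms**—SAOR method, projected AOR method, linear complementarity problem, H-matrix, convergence domain, convergence factor

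## I. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0. \tag{1.1}$$

It models contact, free boundary and equilibrium problems [1].

Projected relaxation for (1.1) was studied by Cryer [2] and Mangasarian [3] for symmetric matrices, and by Ahn [4] for nonsymmetric ones. Later variants include the MAOR method [5], the GAOR method [6], SSOR formats [7] and two SAOR formats of Han, Yuan and Jiang [8]. The main theorem of [8] gives convergence for every $H_+$-matrix when $0<\gamma\le\omega\le1$. Hadjidimos and Tzoumas [9,10] obtained wider sufficient intervals for projected methods of AOR type.

To our knowledge, the $H_+$-matrix theorems for these iterations all bound the new error by a nonnegative matrix times the old error. For a splitting $M=F-N$ this leads to the H-splitting condition, which requires $\langle F\rangle-|N|$ to be an M-matrix [1,4,11]. See [12] for a recent review, and [13, Theorem 5.2] for a recent result of this kind.

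In this paper we weaken that condition (Theorem 3.3) and use the new criterion to find exact convergence domains. Put $\alpha=\omega(2-\omega)$, and consider all $H_+$-matrices whose Jacobi matrix satisfies $\rho(|J|)\le\mu$, where $0<\mu<1$. For $0<\omega<2$, the SAOR formats satisfy the H-splitting condition on this whole class exactly when $\mu|2\gamma-\alpha|\le\alpha$. We prove that they converge on the whole class exactly when

$$\mu|2\gamma-\alpha|\le2-\alpha .$$

The interval for $\gamma$ is thus longer by the factor $(2-\alpha)/\alpha$, which is unbounded, and it cannot be extended. The worst convergence factor is found in Theorem 4.2. Example 5.1 shows that the range $0<\gamma\le\omega<2$ claimed for M-matrices in [8, Corollary 3.2] is incorrect. Exactness always refers to the class: a particular matrix may allow further parameters.

For linear systems, AOR domains have long been studied [14,15], and the unprojected version of our criterion follows from a standard diagonal dominance argument for $\lambda F-N$. What is new here is the treatment of the projection. Lemma 3.1 is an inequality of the kind used in the multiplier theory of Zames and Falb [16], and we combine it with the small-gain argument of feedback theory [17]. Multipliers have been applied to projected optimization algorithms in [18]. The use of cyclic matrices to show that a domain is exact follows the work of Neumaier and Varga on linear SSOR [19].

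We now fix notation. Inequalities and absolute values are entrywise, $x_+=\max\{x,0\}$, $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm and $\rho$ is the spectral radius. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We write $M=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular, and we put $J=D^{-1}(L+U)$.

**Definition 1.** An M-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. A matrix $M$ is an $H_+$-matrix if its diagonal is positive and $\langle M\rangle$ is an M-matrix. Equivalently, its diagonal is positive and $\rho(|J|)<1$. For $0<\mu<1$, let $\mathcal H(\mu)$ be the class of $H_+$-matrices of all orders with $\rho(|J|)\le\mu$.

**Definition 2.** A box is a product $K=K_1\times\dots\times K_n$ of nonempty closed intervals, possibly unbounded. The projection onto $K_i$ is denoted by $\Pi_i$. The problem VI$(M,q,K)$ asks for $z\in K$ with $(y-z)^T(Mz+q)\ge0$ for all $y\in K$. For $K=\mathbb R^n_+$ this is (1.1).

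**Lemma 1.1** [20]. Let $0\le A\le B$ be square matrices. Then $\rho(A)\le\rho(B)$, with strict inequality if $B$ is irreducible and $A\ne B$. If $\rho(A)<1$, then $(I-A)^{-1}\ge0$, and $Av\le\kappa v$ for some $v>0$ and $0<\kappa<1$.

**Lemma 1.2.** Let $M\in\mathcal H(\mu)$ and $a,b>0$. Then $\rho\big(D^{-1}(a|L|+b|U|)\big)\le\mu\max\{a,b\}$, with strict inequality if $a\ne b$.

**Proof.** It suffices to consider the principal submatrices given by the strongly connected components of the graph of $|J|$. A component with one vertex gives the zero matrix. Any other component contains a cycle, so it has nonzero entries both below and above the diagonal. Compare with $\max\{a,b\}|J|$ by Lemma 1.1. ∎

The following fact is standard.

**Lemma 1.3.** If $M$ is an $H_+$-matrix and $K$ is a box, then VI$(M,q,K)$ has a unique solution $z(q)$, and $|z(q)-z(q')|\le\langle M\rangle^{-1}|q-q'|$.

**Proof.** The solutions are the fixed points of the map with components $\Pi_i\big((Jz-D^{-1}q)_i\big)$. By Lemma 1.1 this map is a contraction in a weighted maximum norm. Subtracting two fixed point equations gives $(I-|J|)\,|z(q)-z(q')|\le D^{-1}|q-q'|$. ∎

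## II. SAOR FORMATS AND SPLITTING METHODS FOR LCP(M,q)

For real $\alpha$ and $\gamma$, the projected AOR method is

$$z^{k+1}=\Big(z^k-D^{-1}\big\{-\gamma Lz^{k+1}+(\alpha M+\gamma L)z^k+\alpha q\big\}\Big)_+ . \tag{2.1}$$

The formats of [8] are the following, each started from an arbitrary $z^0\in\mathbb R^n$.

**Format I.** Apply (2.1) with $\alpha=\omega(2-\omega)$.

**Format II.** Apply (2.1) with $\alpha=\omega(2-\omega)$ and with $U$ in place of $L$.

More generally, let $M=F-N$ with $F$ an $H_+$-matrix. The associated splitting method on a box $K$ is

$$z^{k+1}=\text{the solution of VI}(F,\;q-Nz^k,\;K). \tag{2.2}$$

For $\alpha>0$, the method (2.1) is (2.2) with $K=\mathbb R^n_+$ and

$$\alpha F=D-\gamma L,\qquad \alpha N=(1-\alpha)D+(\alpha-\gamma)L+\alpha U. \tag{2.3}$$

**Remark.**

(1) Reversing the order of the unknowns turns Format II into Format I and preserves both $\mathcal H(\mu)$ and the class of M-matrices. It is therefore enough to study (2.1).

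(2) Each format uses one sweep per iteration. Methods that alternate forward and backward sweeps are not considered here.

## III. CONVERGENCE ANALYSIS FOR $H_+$-MATRICES

Instead of estimating a single step, we estimate the increments of each component along the whole sequence. For a real sequence $u=(u_k)_{k\ge0}$, put

$$\Delta u_k=u_{k+1}-u_k,\qquad \|u\|_m=\Big(\sum_{k=0}^m u_k^2\Big)^{1/2}.$$

**Lemma 3.1.** Let $\Pi$ be the projection onto a closed interval $E$, let $0\le\beta\le1$, and let $(g_k)$ be any real sequence. Suppose that $x_0=y_0\in E$ and

$$x_{k+1}=\Pi(\beta x_k+g_k),\qquad y_{k+1}=\beta y_k+g_k .$$

Then $\|\Delta x\|_m\le\|\Delta y\|_m$ for every $m\ge0$.

**Proof.** Put $\nu_k=x_{k+1}-\beta x_k-g_k$. The defining property of the projection gives

$$\nu_k(t-x_{k+1})\ge0\qquad(t\in E). \tag{3.1}$$

The difference $d_k=x_k-y_k$ satisfies $d_0=0$ and $d_{k+1}=\beta d_k+\nu_k$. Hence

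$$d_k=\sum_{j<k}\beta^{k-1-j}\nu_j,\qquad \Delta d_k=\nu_k-(1-\beta)d_k .$$

Fix $m$, and define backwards

$$t_m=x_{m+1},\qquad t_j=(1-\beta)x_{j+2}+\beta t_{j+1}\quad(0\le j<m).$$

Each $t_j$ lies in $E$ by convexity. Since $t_j-x_{j+1}=\Delta x_{j+1}+\beta(t_{j+1}-x_{j+2})$ for $j<m$, we have

$$t_j-x_{j+1}=\sum_{k=j+1}^m\beta^{k-1-j}\Delta x_k .$$

Changing the order of summation and using (3.1), we obtain

$$\sum_{k=0}^m d_k\Delta x_k=\sum_{j=0}^m\nu_j(t_j-x_{j+1})\ge0 .$$

Also $\nu_k\Delta x_k\le0$, by (3.1) with $t=x_k$. Thus $\sum_{k=0}^m\Delta d_k\,\Delta x_k\le0$, that is,

$$\|\Delta x\|_m^2\le\sum_{k=0}^m\Delta x_k\,\Delta y_k .$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 3.2.** Let $|\beta|<1$ and $a,b\in\mathbb R$. Suppose that $v_k=\beta v_{k-1}+au_k-bu_{k-1}$ for $k\ge0$, where $u_{-1}=v_{-1}=0$. Then

$$\|v\|_m\le\max\Big\{\frac{|a-b|}{1-\beta},\ \frac{|a+b|}{1+\beta}\Big\}\,\|u\|_m .$$

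**Proof.** Replacing $u_k$ by $0$ for $k>m$ does not change $v_0,\dots,v_m$. By Parseval's identity it is then enough to bound

$$\Big|\frac{a-be^{i\theta}}{1-\beta e^{i\theta}}\Big|^2=\frac{a^2+b^2-2ab\cos\theta}{1+\beta^2-2\beta\cos\theta}.$$

This is a linear fractional function of $\cos\theta$ with no pole in $[-1,1]$, so its maximum is attained at $\cos\theta=\pm1$. ∎

For matrices $F=(f_{ij})$ and $N=(n_{ij})$ with $f_{ii}>|n_{ii}|$ for all $i$, define $C(F,N)=(c_{ij})$ by $c_{ii}=0$ and

$$c_{ij}=\max\Big\{\frac{|f_{ij}-n_{ij}|}{f_{ii}-|n_{ii}|},\ \frac{|f_{ij}+n_{ij}|}{f_{ii}+n_{ii}}\Big\}\qquad(i\ne j). \tag{3.2}$$

**Theorem 3.3.** Let $M=F-N$, where $f_{ii}>|n_{ii}|$ for all $i$ and $\rho(C(F,N))<1$. Then $M$ and $F$ are $H_+$-matrices. For every box $K$, every $q$ and every $z^0$, the method (2.2) converges to the unique solution $z^*$ of VI$(M,q,K)$.

**Proof.** Write $C=C(F,N)$. We have $m_{ii}\ge f_{ii}-|n_{ii}|>0$. For $i\neq j$ we have $|m_{ij}|\le c_{ij}m_{ii}$ and

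$$2|f_{ij}|\le|f_{ij}-n_{ij}|+|f_{ij}+n_{ij}|\le2c_{ij}f_{ii}.$$

So $M$ and $F$ are $H_+$-matrices by Lemma 1.1.

Dividing row $i$ of $F$, $N$ and $q$ by $f_{ii}$ changes neither $C$, nor the iterates, nor $z^*$. We may therefore assume $f_{ii}=1$. After discarding the first iterate, we may also assume $z^0\in K$. With $\beta_i=n_{ii}$, the method reads

$$z_i^{k+1}=\Pi_i(\beta_iz_i^k+g_i^k),\qquad g_i^k=-\sum_{j\ne i}\big(f_{ij}z_j^{k+1}-n_{ij}z_j^k\big)-q_i .$$

Put $\delta^k=z^{k+1}-z^k$, $\delta^{-1}=0$, $w=Mz^0+q$ and

$$p_i^k=-\sum_{j\ne i}\big(f_{ij}\delta_j^k-n_{ij}\delta_j^{k-1}\big).$$

Then

$$\beta_iz_i^0+g_i^0-z_i^0=p_i^0-w_i,\qquad g_i^k-g_i^{k-1}=p_i^k\quad(k\ge1). \tag{3.3}$$

Let $\delta_i$ denote the sequence $(\delta_i^k)_{k\ge0}$. We claim that, for all $i$ and $m$,

$$\|\delta_i\|_m\le\sum_{j\ne i}c_{ij}\|\delta_j\|_m+\frac{|w_i|}{1-|\beta_i|}. \tag{3.4}$$

First let $\beta_i\ge0$. Define $y_0=z_i^0$ and $y_{k+1}=\beta_iy_k+g_i^k$. By (3.3),

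$$\Delta y_0=p_i^0-w_i,\qquad \Delta y_k=\beta_i\Delta y_{k-1}+p_i^k\quad(k\ge1).$$

Hence $\Delta y_k=-\beta_i^kw_i-\sum_{j\ne i}v^{(j)}_k$, where $v^{(j)}$ is the sequence of Lemma 3.2 with $u=\delta_j$, $a=f_{ij}$, $b=n_{ij}$ and $\beta=\beta_i$. That lemma gives $\|v^{(j)}\|_m\le c_{ij}\|\delta_j\|_m$. Lemma 3.1 gives $\|\delta_i\|_m\le\|\Delta y\|_m$, and (3.4) follows from the triangle inequality.

Next let $\beta_i<0$. Since $\Pi_i$ is nonexpansive and $\Pi_i(z_i^0)=z_i^0$, (3.3) gives

$$|\delta_i^0|\le|p_i^0|+|w_i|,\qquad |\delta_i^k|\le|\beta_i|\,|\delta_i^{k-1}|+|p_i^k|\quad(k\ge1).$$

Therefore

$$(1-|\beta_i|)\|\delta_i\|_m\le\sum_{j\ne i}(|f_{ij}|+|n_{ij}|)\|\delta_j\|_m+|w_i| .$$

In this case the two denominators in (3.2) are equal, so $c_{ij}=(|f_{ij}|+|n_{ij}|)/(1-|\beta_i|)$. This proves (3.4).

Since $(I-C)^{-1}\ge0$, the inequalities (3.4) bound every $\|\delta_i\|_m$ independently of $m$. In particular, $\delta^k\to0$. Finally,

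$$Fz^{k+1}-Nz^k+q=Mz^{k+1}+q+N\delta^k,$$

so $z^{k+1}$ solves VI$(M,q+N\delta^k,K)$. Lemma 1.3 yields

$$|z^{k+1}-z^*|\le\langle M\rangle^{-1}|N\delta^k|\to0. \qquad∎$$

**Remark.** Let $F$ have positive diagonal. The H-splitting condition says that $f_{ii}>|n_{ii}|$ for all $i$ and $\rho(\widehat C)<1$, where $\hat c_{ii}=0$ and

$$\hat c_{ij}=\frac{|f_{ij}|+|n_{ij}|}{f_{ii}-|n_{ii}|}\qquad(i\neq j).$$

Since $C(F,N)\le\widehat C$, Theorem 3.3 contains the H-splitting theorem. Example 5.2 shows that it is strictly stronger.

The next lemma supplies all our lower bounds.

**Lemma 3.4.** Let $0<\mu<1$, $0<\alpha<2$, $\gamma\in\mathbb R$ and $\beta=1-\alpha$. Let $\xi$ be real with $|\beta|<|\xi|\le1$, and suppose that one of the following holds:

(a) $|\xi-\beta|<\mu\max\{\alpha,\ |\gamma\xi+\alpha-\gamma|\}$;

(b) $|\xi-\beta|=\mu\alpha=\mu|\gamma\xi+\alpha-\gamma|$.

Then there are an M-matrix $M\in\mathcal H(\mu)$, a vector $q$ and $z^0\ge0$ for which the iterates (2.1) satisfy

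$$0<\limsup_{k\to\infty}|\xi|^{-k}\|z^k-z^*\|<\infty .$$

**Proof.** Let $r,s\ge2$ be even and put $n=r+s$. Let $S$ be the adjacency matrix of the directed cycle

$$1\to2\to\dots\to s\to n\to n-1\to\dots\to s+1\to1 .$$

It has $r$ ones below the diagonal and $s$ ones above it. For $0\le t\le\mu$, the matrix $M_t=I-tS$ is an M-matrix in $\mathcal H(\mu)$. For its splitting (2.3), the eigenvalues of $F^{-1}N$ are the zeros of

$$\varphi_t(\lambda)=\det\big(\alpha(\lambda F-N)\big)=(\lambda-\beta)^n-t^n\alpha^s(\gamma\lambda+\alpha-\gamma)^r .$$

We choose $r$ and $s$ so that $\varphi_\mu$ has a zero of modulus at least $|\xi|$. In case (b), take $r=s=2$; then $\varphi_\mu(\xi)=0$.

In case (a), choose $\xi'$ near $\xi$ such that $|\xi'|\ge|\xi|$, (a) holds at $\xi'$, and $\gamma\xi'+\alpha-\gamma\ne0$. One of the two positive numbers $\mu\alpha$ and $\mu|\gamma\xi'+\alpha-\gamma|$ exceeds $|\xi'-\beta|$. Take its exponent large and the other exponent equal to $2$. Then $\varphi_\mu(\xi')<0$. Since $\varphi_\mu$ is monic of even degree, it has a real zero on each side of $\xi'$, and one of these has modulus greater than $|\xi'|$.

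The number $\rho(F^{-1}N)$ is continuous in $t$ and equals $|\beta|<|\xi|$ at $t=0$. Hence for some $t\in(0,\mu]$ there is an eigenvalue $\lambda$ with $|\lambda|=|\xi|$. Let $v$ be a complex eigenvector for $\lambda$ with $|v|\le\mathbf 1$. Take $M=M_t$ and $q=-M\mathbf 1$, so that $z^*=\mathbf 1$. Both sequences

$$\mathbf 1+\operatorname{Re}(\lambda^kv),\qquad \mathbf 1+\operatorname{Im}(\lambda^kv)$$

are nonnegative and satisfy $Fz^{k+1}-Nz^k+q=0$. They are therefore generated by (2.1). Their squared errors add up to $|\xi|^{2k}\|v\|^2$, so at least one of them has the required property. ∎

**Theorem 3.5.** Let $0<\mu<1$, $\alpha_\mu=2/(1+\mu)$ and $\alpha,\gamma\in\mathbb R$. The method (2.1) converges to the solution of LCP$(M,q)$ for all $M\in\mathcal H(\mu)$, all $q$ and all $z^0$ if and only if

$$\alpha>0,\qquad \mu\max\{\alpha,|2\gamma-\alpha|\}\le2-\alpha,\qquad (\alpha,\gamma)\notin\{(\alpha_\mu,0),(\alpha_\mu,\alpha_\mu)\}. \tag{3.5}$$

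The same condition is necessary if only the M-matrices in $\mathcal H(\mu)$ are considered.

**Proof.** *Necessity.* Suppose first that $\alpha\notin(0,2)$, and take $n=1$, $M=1$, $q=-1$, $z^0=0$. The solution is $1$. For $\alpha\le0$ the iterates stay at $0$, and for $\alpha\ge2$ they alternate between $0$ and $\alpha$.

If $0<\alpha<2$ and (3.5) fails, apply Lemma 3.4 with $\xi=-1$. Case (a) holds if the second condition in (3.5) fails, and case (b) holds at the two excluded points.

*Sufficiency.* Condition (3.5) gives $0<\alpha\le\alpha_\mu<2$. For the splitting (2.3) we find $C(F,N)=D^{-1}(a|L|+b|U|)$, where

$$b=\frac{\alpha}{1-|1-\alpha|},\qquad a=\max\Big\{b,\ \frac{|2\gamma-\alpha|}{2-\alpha}\Big\}. \tag{3.6}$$

By (3.5), $\mu b\le\mu a\le1$. If $\alpha<\alpha_\mu$, then $\mu b<1$. Lemma 1.2 then gives $\rho(C(F,N))<1$, whether $a=b$ or $a>b$, and Theorem 3.3 applies.

It remains to treat $\alpha=\alpha_\mu$, where (3.5) means $0<\gamma<\alpha$. Scale the rows so that $D=I$. Put $\sigma=\alpha-1\in(0,1)$, so that $b=\alpha/(1-\sigma)=1/\mu>\alpha$. Define

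$$e^k=z^k-z^*,\qquad y^k=\frac{\gamma e^{k+1}+(\alpha-\gamma)e^k}{\alpha},\qquad g^k=Ly^k+Ue^k .$$

The solution $z^*$ is a fixed point of (2.1), and $x\mapsto x_+$ is nondecreasing and nonexpansive. Hence

$$e_i^{k+1}=\theta_i^k(-\sigma e_i^k+\alpha g_i^k)\quad\text{for some }\theta_i^k\in[0,1]. \tag{3.7}$$

Put

$$a'=\max\Big\{\frac{\gamma b}{\alpha},\ \gamma+\frac{(\alpha-\gamma)b}{\alpha}\Big\}.$$

Then $a'<b$. We claim that, for every $V>0$,

$$|e_i^k|\le bV\ \text{ and }\ |g_i^k|\le V\quad\Longrightarrow\quad|y_i^k|\le a'V. \tag{3.8}$$

Indeed, (3.7) gives $|e_i^{k+1}|\le(\sigma b+\alpha)V=bV$. If $e_i^{k+1}e_i^k\le0$, then $|y_i^k|\le\max\{\gamma,\alpha-\gamma\}\,bV/\alpha\le a'V$. If $e_i^{k+1}e_i^k>0$, then (3.7) gives $|e_i^{k+1}|\le\alpha V$, and again $|y_i^k|\le a'V$.

By Lemma 1.2, the matrix $A=a'|L|+b|U|$ has $\rho(A)<\mu b=1$. Choose $v>0$ and $0<\kappa<1$ with $Av\le\kappa v$. Suppose that $|e^k|\le cbv$ for some $c>0$. Since $g_i^k$ involves $y_j^k$ only for $j<i$, induction on $i$ using (3.8) with $V=cv_i$ gives

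$$|g_i^k|\le c(Av)_i\le\kappa cv_i,\qquad |y_i^k|\le a'cv_i .$$

Now (3.7) yields $|e^{k+1}|\le\big(\sigma+(1-\sigma)\kappa\big)cbv$. The factor $\sigma+(1-\sigma)\kappa$ is less than $1$, so $e^k\to0$. ∎

**Corollary 3.6.** Let $\omega,\gamma\in\mathbb R$. The following statements hold for each of Formats I and II.

(1) For $0<\mu<1$, the format converges to the solution for all $M\in\mathcal H(\mu)$, all $q$ and all $z^0$ if and only if

$$0<\omega<2,\qquad \mu\,|2\gamma-\omega(2-\omega)|\le1+(1-\omega)^2. \tag{3.9}$$

(2) The format converges to the solution for all $H_+$-matrices, all $q$ and all $z^0$ if and only if

$$0<\omega<2,\qquad -(1-\omega)^2\le\gamma\le1. \tag{3.10}$$

Both statements remain true if only M-matrices are considered.

**Proof.** Here $\alpha=1-(1-\omega)^2\le1<\alpha_\mu$, and $\alpha>0$ exactly when $0<\omega<2$. So (3.5) reduces to (3.9). Requiring (3.9) for every $\mu<1$ gives (3.10). ∎

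**Remark.**

(1) For $0<\alpha\le1$, the H-splitting test for (2.3) uses

$$\widehat C=D^{-1}(\hat a|L|+|U|),\qquad \hat a=\max\{1,\ |2\gamma-\alpha|/\alpha\}.$$

For the matrices $M_\mu$ in Lemma 3.4 we have $\rho(\widehat C)=\mu\hat a^{r/n}$, and $r/n$ can be arbitrarily close to $1$. Together with Lemma 1.2, this shows that the test succeeds on all of $\mathcal H(\mu)$ exactly when $\mu|2\gamma-\alpha|\le\alpha$. It succeeds for all $H_+$-matrices only when $0\le\gamma\le\alpha$. This last range contains that of [8, Theorem 3.1].

(2) For $\alpha\ge1$ we have $C(F,N)=\widehat C$. In that range, Theorem 3.5 adds to the classical test the necessity statement and the edge $\alpha=\alpha_\mu$.

(3) Let row $i$ of (2.1) use its own parameters $(\alpha_i,\gamma_i)$, as in generalized AOR methods. If $0<\alpha_i\le1$ and $\alpha_i-1\le\gamma_i\le1$ for all $i$, then $C(F,N)=|J|$. The method therefore converges for every $H_+$-matrix.

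## IV. CONVERGENCE RATE ANALYSIS

We first show that Theorem 3.3 also gives rates. Strict complementarity is not assumed.

**Theorem 4.1.** Let $M=F-N$ with $F$ an $H_+$-matrix, and let $K=\mathbb R^n_+$. Suppose that the iterates (2.2) converge to a solution $z^*$ of (1.1). Let $0<\tau\le1$ satisfy $\tau f_{ii}>|n_{ii}|$ for all $i$ and $\rho(C(\tau F,N))<1$. Then $\|z^k-z^*\|=o(\tau^k)$.

In particular, for $K=\mathbb R^n_+$ the convergence in Theorem 3.3 is R-linear.

**Proof.** Put $e^k=z^k-z^*$, $w^*=Mz^*+q$ and $w^k=Fz^{k+1}-Nz^k+q$. Then $w^k\to w^*$ and $w^k-w^*=Fe^{k+1}-Ne^k$. For all large $k$, complementarity of $z^{k+1}$ and $w^k$ gives the following.

- If $z_i^*>0$, then $w_i^k=w_i^*=0$. In this case put $K_i'=\mathbb R$.
- If $w_i^*>0$, then $e_i^{k+1}=0$. In this case put $K_i'=\{0\}$.
- If $z_i^*=w_i^*=0$, then $e_i^{k+1}$ and $w_i^k-w_i^*$ are nonnegative with product zero. In this case put $K_i'=[0,\infty)$.

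Thus $e^{k+1}$ solves VI$(F,-Ne^k,K')$ for all large $k$. Since $K'$ is a cone, the vectors $x^k=\tau^{-k}e^k$ eventually satisfy (2.2) on $K'$ for the pair $(\tau F,N)$, with $q=0$. The solution of that problem is $0$, so $x^k\to0$ by Theorem 3.3.

The last assertion follows because $\rho(C(\tau F,N))$ is continuous at $\tau=1$. ∎

For parameters satisfying (3.5), define the worst convergence factor of (2.1) by

$$R(\alpha,\gamma,\mu)=\sup_{M\in\mathcal H(\mu),\ q,\ z^0}\ \limsup_{k\to\infty}\|z^k-z^*\|^{1/k}.$$

**Theorem 4.2.** If $0<\mu<1$ and (3.5) holds, then $|\gamma|\mu<1$ and

$$R(\alpha,\gamma,\mu)=\max\Big\{|1-\alpha|+\alpha\mu,\ \ \Big|1-\frac{\alpha(1-\mu)}{1-\gamma\mu}\Big|,\ \ \Big|1-\frac{\alpha(1+\mu)}{1+\gamma\mu}\Big|\Big\}. \tag{4.1}$$

The supremum is unchanged if it is restricted to M-matrices.

**Proof.** We have $2|\gamma|\mu\le\mu|2\gamma-\alpha|+\mu\alpha\le2-\alpha+\mu\alpha<2$. Let $R_0$ be the right side of (4.1), and put

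$$\beta=1-\alpha,\qquad\lambda_\pm=1-\frac{\alpha(1\mp\mu)}{1\mp\gamma\mu}.$$

Then $\lambda_\pm<1$. The inequalities $\lambda_\pm\ge-1$ are equivalent to $\pm\mu(2\gamma-\alpha)\le2-\alpha$. Also $|\beta|+\alpha\mu\le1$, because $\alpha\le\alpha_\mu$. Hence $|\beta|<R_0\le1$.

Consider the set

$$T=\big\{\xi\in\mathbb R:\ |\xi-\beta|\le\mu\max\{\alpha,|\gamma\xi+\alpha-\gamma|\}\big\}.$$

The factorization

$$(\xi-\beta)^2-\mu^2(\gamma\xi+\alpha-\gamma)^2=(1-\gamma^2\mu^2)(\xi-\lambda_+)(\xi-\lambda_-)$$

shows that $T$ is the union of $[\beta-\alpha\mu,\beta+\alpha\mu]$ and the closed interval between $\lambda_+$ and $\lambda_-$. Therefore $R_0=\max_{\xi\in T}|\xi|$.

*Lower bound.* Interior points of either interval satisfy condition (a) of Lemma 3.4. If the second interval is a single point, then $\gamma=1$ and that point is $\beta$. Hence (a) holds at points $\xi$ with $|\beta|<|\xi|\le1$ and with $|\xi|$ arbitrarily close to $R_0$. Lemma 3.4 gives $R\ge R_0$, using M-matrices only.

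*Upper bound.* The iterates converge by Theorem 3.5, so $R\le1$. We may therefore assume $R_0<1$. Let $R_0<\tau<1$. For the splitting (2.3), $C(\tau F,N)=D^{-1}(a_\tau|L|+b_\tau|U|)$, where

$$b_\tau=\frac{\alpha}{\tau-|\beta|},\qquad a_\tau=\max\Big\{\frac{|\gamma\tau+\alpha-\gamma|}{\tau-|\beta|},\ \frac{|-\gamma\tau+\alpha-\gamma|}{\tau+\beta}\Big\}.$$

Since $\tau>|\beta|+\alpha\mu$, we have $\mu b_\tau<1$. Since $\pm\tau\notin T$, we also have

$$\mu|\gamma\tau+\alpha-\gamma|<\tau-\beta,\qquad\mu|-\gamma\tau+\alpha-\gamma|<\tau+\beta. \tag{4.2}$$

If $\beta\ge0$, this says that $\mu a_\tau<1$.

Let $\beta<0$, so that $\tau-|\beta|=\tau+\beta$. If $0\le\gamma\le\alpha$, the first term in $a_\tau$ is at most $b_\tau$. Otherwise $\gamma(\alpha-\gamma)<0$, and the first term is at most the second. By (4.2), $\mu a_\tau<1$ in both cases.

Thus $\rho(C(\tau F,N))\le\mu\max\{a_\tau,b_\tau\}<1$, and Theorem 4.1 gives $R\le\tau$. Letting $\tau\downarrow R_0$ completes the proof. ∎

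**Corollary 4.3.** Let $0<\mu<1$. Under (3.9), the worst convergence factor of each SAOR format on $\mathcal H(\mu)$ is (4.1) with $\alpha=\omega(2-\omega)$. Its minimum over the parameters is $\mu$. The minimum is attained exactly when $\omega=1$ and $0\le\gamma\le2/(1+\mu)$.

**Proof.** The first term of (4.1) is at least $\mu$, with equality only for $\alpha=1$, that is, for $\omega=1$. In that case the larger of the other two terms is $\mu|1-\gamma|/(1-|\gamma|\mu)$. This is at most $\mu$ exactly when $0\le\gamma\le2/(1+\mu)$, and these values of $\gamma$ satisfy (3.9). ∎

## V. NUMERICAL EXAMPLES

All values in this section are obtained by exact arithmetic.

**Example 5.1.** Let

$$M=\begin{pmatrix}1&-\frac{13}{12}&0\\[2pt]0&1&-\frac{13}{12}\\[2pt]-\frac{13}{18}&0&1\end{pmatrix},\qquad q=\begin{pmatrix}\frac1{12}\\[2pt]\frac1{12}\\[2pt]-\frac5{18}\end{pmatrix}.$$

Here $J\ge0$ and $\rho(J)^3=2197/2592<1$, so $M$ is an M-matrix. The solution is $z^*=\mathbf 1$.

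Take $\omega=\gamma=6/5$, so that $\alpha=24/25$, and start Format I at $z^0=(2,0,2)^T$. Then $Mz^0+q=(25/12,\,-25/12,\,5/18)^T$, and

$$z^1=\big(2-2,\ \ 0+2,\ \ 2-\tfrac{26}{15}-\tfrac4{15}\big)^T=(0,2,0)^T .$$

Since $Mz^1+q=-(Mz^0+q)$, the same calculation gives $z^2=z^0$. The iteration cycles although $0<\gamma\le\omega<2$, contrary to [8, Corollary 3.2].

**Example 5.2.** Keep the same matrix and take $\omega=3/2$ and $\gamma=1$. Then $\alpha=3/4$ and $\hat a=5/3$, so

$$\rho(\widehat C)^3=\frac53\cdot\frac{2197}{2592}>1 .$$

The splitting is not an H-splitting. However, $C(F,N)=|J|$ by (3.6), so Format I converges for every $q$ and every $z^0$.

Table I compares the two ranges of $\gamma$ on the class $\mathcal H(0.8)$.

**TABLE I.** Ranges of $\gamma$ and worst convergence factors on $\mathcal H(0.8)$

| $\omega$ | H-splitting condition | Exact range (3.9) | $R$ at $\gamma=1$ |
|---|---|---|---|
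| 1 | $[-0.125,\ 1.125]$ | $[-0.125,\ 1.125]$ | 0.8 |
| 0.5 or 1.5 | $[-0.09375,\ 0.84375]$ | $[-0.40625,\ 1.15625]$ | 0.85 |
| 0.2 or 1.8 | $[-0.045,\ 0.405]$ | $[-0.845,\ 1.205]$ | 0.928 |
| 0.1 or 1.9 | $[-0.02375,\ 0.21375]$ | $[-1.03625,\ 1.22625]$ | 0.962 |

## VI. CONCLUSION

An estimate for the sum of squared increments yields a convergence criterion for projected splitting methods that is strictly weaker than the H-splitting condition. On each class $\mathcal H(\mu)$, it leads to the exact convergence domain and the exact worst convergence factor of the two SAOR formats and of the projected AOR method. In particular, the formats converge for all $H_+$-matrices, all $q$ and all initial vectors precisely when $0<\omega<2$ and $-(1-\omega)^2\le\gamma\le1$. For an individual matrix, Theorem 3.3 is only a sufficient condition.
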